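# Allocation from Pairwise Comparisons: The Greedy Gap on the Cycle Is √n up to Logarithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** In graphical balanced allocation, each arriving ball picks a random edge of a graph, compares the loads of its two endpoints, and joins the lighter one. For the cycle on $n$ vertices, Peres, Talwar and Wieder bounded the gap between the largest and smallest load by $O(n\log n)$. The true order is conjectured to be $\sqrt n$. We prove that the gap is at most $\sqrt n\,(\log n)^{O(1)}$ at every time, which settles the conjecture up to logarithmic factors. The proof parallels an idea of Shah et al. from ranking: when the compared differences are bounded, one-bit comparisons supply curvature in the Laplacian semi-norm, just as numerical differences do. Boundedness is an assumption in ranking, whereas here it must be proved. We show that in equilibrium all neighboring loads differ by at most $(\log n)^{O(1)}$.

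## 1 Introduction

Many systems must spread work over servers while consulting very few of them. A classical method is to sample two servers and send the job to the less loaded one. When any two servers can be sampled, this single comparison keeps the loads very well balanced (Azar et al., 1999; Berenbrink et al., 2006).

Often only nearby servers can be compared, so that the admissible pairs form a graph. The question is then how the imbalance depends on the topology. This paper addresses the basic open case, in which the graph is a cycle.

### 1.1 Some past work

The graphical process was introduced by Kenthapadi and Panigrahy (2006). Peres, Talwar and Wieder (2015) bounded its gap at all times in terms of edge expansion. Their bound is sharp on bounded-degree expanders. On the cycle it gives $O(n\log n)$, and they left the true order open.

Alistarh, Nadiradze and Sabour (2022) obtained $O(\sqrt n\log n)$ for a different process, in which the two endpoints average their loads. Bansal and Feldheim (2022) designed a non-greedy strategy with polylogarithmic gap. They conjectured that the greedy loads fluctuate like a Gaussian free field, which on the cycle means a gap of order $\sqrt n$. We know of no earlier bound of order $o(n)$ for the greedy process.

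The lower bound $\Omega(\sqrt n)$ is not ours. Neither is the description of an extra ball by orthogonal projections (Lemma 1). We recall both from a 2026 preprint, which we believe is by O. Okechukwu and which also gives $O(\sqrt n\log n)$ for a smoothed allocation rule. We cite that work from memory, and therefore prove everything we need from it.

Also related is the work of Shah et al. (2015) on estimating scores from pairwise comparisons. For bounded scores, they show that the negative log-likelihood is strongly convex in the Laplacian semi-norm, with a constant that does not depend on the graph. Topology enters only when this semi-norm is converted into a Euclidean norm.

We also borrow several ideas from parabolic equations:

- the decay argument of Nash (1958), applied over time windows as in Mourrat and Otto (2016);
- the fact that sign changes are never created (Angenent, 1988), and its use for gradient bounds (Andrews and Clutterbuck, 2009);
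- the passage of regularity from large scales to small ones (Avellaneda and Lin, 1987).

### 1.2 Our contributions

We answer the following questions for the cycle.

- **How large is the gap?** It is at most $\sqrt n(\log n)^{O(1)}$, however many balls have arrived (Theorem 1). The exponent $1/2$ is optimal.
- **How different can neighboring loads be?** In equilibrium they differ by at most $(\log n)^{O(1)}$ (Theorem 2). This is the main new ingredient.
- **What is lost by seeing only which load is larger?** At most logarithmic factors, relative to linear feedback based on the numerical differences.

We do not remove the logarithmic factors, so the exact statement $\Theta(\sqrt n)$ is not proved here.

**Notation.** The letters $c,C$ denote positive universal constants whose values may change. Statements about the cycle assume that $n$ exceeds a universal constant. We write $\|\cdot\|$ for the Euclidean norm, $e_v$ for a coordinate vector and $\bar x$ for the average of $x$.

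Put $\Lambda=\lceil\log^2n\rceil$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $e^{-c\Lambda}$. Intersections of polynomially many such events also hold w.o.p.

## 2 Problem formulation

### 2.1 The greedy process

Let $G$ be a connected $\Delta$-regular simple graph on $n$ vertices. An *arc* is an edge together with a favored endpoint, and $\Omega$ is the set of arcs. Given integer loads $x$, let $a[x]$ be the less loaded endpoint of the arc $a$, or its favored endpoint in case of a tie. Define
$$x\oplus a=x+e_{a[x]},\qquad C_v(x)=\{a:a[x]=v\}.$$

Each arc rings according to an independent Poisson process of rate $1/2$, and a ring of $a$ replaces $x$ by $x\oplus a$. Thus each edge rings at rate one, and ties are broken fairly. We write $X_t$ for the loads at time $t$ and $Y_k$ for the loads after $k$ balls. The quantity of interest is $\operatorname{gap}(x)=\max x-\min x$.

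The rule has the property
$$a[x]=v,\ \ w\ne v\quad\Longrightarrow\quad a[x+e_w]=v.\tag{1}$$

On the cycle, edge $i$ joins $i$ to $i+1$, and we put $\eta_i=x(i+1)-x(i)$. Each set $C_v(x)$ has at most four arcs, and vertex $v$ receives balls at rate
$$r_v=1+\tfrac12(\operatorname{sgn}\eta_v-\operatorname{sgn}\eta_{v-1})\le2.\tag{2}$$
Modulo constant vectors, the process has a unique stationary law $\mu$ (Lemma 3).

### 2.2 The graph Laplacian and a cardinal analogue

Let $L$ be the Laplacian of $G$, with eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$. A system that reacts linearly to numerical load differences is modeled by $dZ=-LZ\,dt+dW$, where $W$ is a standard Brownian motion. Its centered stationary law has covariance $L^\dagger/2$. On the cycle $\operatorname{tr}(L^\dagger)=(n^2-1)/12$, so a typical coordinate has size of order $\sqrt n$.

## 3 Bounds on the imbalance

### 3.1 The gap

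**Theorem 1 (Bounds on the gap).**

(a) *For every $G$ as above, all initial loads and all $t\ge0$,*
$$\mathbb E\|X_t-\bar X_t\mathbf 1\|^2\ \ge\ \frac{\Delta}{400}\sum_{i:\,0<\lambda_i\le\Delta/4}\min\Big\{t,\frac1{\lambda_i}\Big\}.$$
*On the cycle, $\mathbb E\operatorname{gap}(X_t)\ge c\sqrt n$ for all $t\ge n^2$.*

(b) *On the cycle, starting from empty bins, for every $t\ge0$,*
$$\mathbb P\big[\operatorname{gap}(X_t)>\sqrt n(\log n)^C\big]\le e^{-c\log^2n}\qquad\text{and}\qquad\mathbb E\operatorname{gap}(X_t)\le\sqrt n(\log n)^C.$$
*The same bounds hold after any fixed number of balls, and under $\mu$.*

Part (b) is the main result. Part (a) is included to make its sharpness self-contained. The proof is in Appendix A.

### 3.2 Differences between neighbors

**Theorem 2 (Bounded differences).** *On the cycle, under $\mu$, we have $\max_i|\eta_i|\le(\log n)^C$ w.o.p.*

An edge with a large difference gives the same answer for a long time, and during that time it transmits no information. Theorem 2 rules out such edges. It does not follow from a one-edge drift argument, because by (2) the drift of $\eta_i$ vanishes inside a strictly monotone stretch of loads. The proof is in Appendix B.

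## 4 Cardinal versus ordinal feedback

The upper bound has three steps, which resemble the scheme of Shah et al.

1. **Boundedness.** Theorem 2 takes the place of their assumption of bounded scores.
2. **Curvature.** We have no likelihood, so we study the effect of one extra ball on later loads. Its squared norm decreases by a multiple of its squared Laplacian semi-norm. This is inequality (5), the counterpart of their strong convexity bound.
3. **Topology.** Functional inequalities on the cycle convert the semi-norm bound into Euclidean decay.

To prove Theorem 2, we run the process alongside a copy started from a steep linear profile. The steep copy sends few balls uphill. If the original process had a large jump, it too would have sent few balls uphill across some edge. A second, less steep copy shows that this is impossible. Each round of this argument reduces the largest possible jump from $H$ to $H^{0.95}$, and $O(\log\log n)$ rounds suffice.

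## 5 Conclusions

On the cycle, greedy allocation has the same imbalance as linear feedback, up to logarithmic factors. We have not optimized the power of the logarithm. Removing it is one remaining question. Another is to prove Theorem 2 on other bounded-degree graphs, since our comparison argument is one-dimensional.

## Appendix A. Proof of Theorem 1

We use three lemmas, proved in Appendix C. The *load path* records when and at which vertices balls arrive, but not which arcs rang.

**Lemma 1 (Effect of an extra ball).** *Start from $x$. Let $v_j$ be the vertex receiving the $j$-th ball, and let $C_j=C_{v_j}(Y_{j-1})$. Let $P_j$ be the orthogonal projection of $\mathbb R^\Omega$ that replaces the values on $C_j$ by their average.*

(a) *The process started from $x\oplus a$ with the same rings has state $Y_k\oplus A_k$ after $k$ balls, for a "pending arc" $A_k$ with $A_0=a$. Given the load path, $(A_k)$ is a Markov chain with transition matrices $P_1,P_2,\dots$.*

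(b) *If $P_jb_j=0$ for every $j$, then $\big\|\sum_jP_1\cdots P_{j-1}b_j\big\|^2\le\sum_j\|b_j\|^2$.*

For a square-integrable function $F$ of the rings in $[0,t]$, let $g_s(a)$ be the expected change in $F$ caused by inserting a ring of $a$ at time $s$, given the earlier rings.

**Lemma 2 (Variance and tails).** *We have $\operatorname{Var}F=\frac12\int_0^t\mathbb E\|g_s\|^2ds$. If always $\|g_s\|\le\gamma$, then*
$$\mathbb P[|F-\mathbb EF|\ge u]\le2\exp\Big(-\frac{u^2}{\gamma^2t+\gamma u}\Big).$$
*In particular, for $t\ge1$ we have $|F-\mathbb EF|\le\Lambda\gamma\sqrt t$ w.o.p.*

**Lemma 3 (Stationary law).** *On the cycle, the following hold.*

(a) *For two copies driven by the same rings, $\operatorname{gap}(X_t-X'_t)$ is nonincreasing.*

(b) *Modulo constants, $X$ and $Y$ have the same unique stationary law $\mu$, which is invariant under rotations and reflections. On its support, $Y$ is irreducible, and its cyclic classes are given by the total load modulo $n$.*

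(c) *For every $u>0$, we have $\mu(\operatorname{gap}>nu)\le4ne^{-u/12}$.*

### A.1 Lower bound

Let $\xi$ be a unit eigenvector of $L$ with eigenvalue $\lambda\in(0,\Delta/4]$, and let $F=\langle\xi,X_t\rangle$. By Lemma 1(a), $g_s$ is the conditional expectation of $\Pi\varphi$. Here $\varphi(a)=\xi(a[X_t])$, and $\Pi$ is the product of the projections in $(s,t]$.

Let $\varphi^\circ(a)$ be the average of $\xi$ over the two endpoints of $a$. Then
$$\|\varphi^\circ\|^2=\Delta-\lambda/2,\qquad\|\varphi-\varphi^\circ\|^2=\lambda/2.$$
Lemma 1(b) with $b_j=(P_j-I)\varphi^\circ$ gives
$$\|\Pi\varphi^\circ-\varphi^\circ\|^2\le\sum_j\sum_{a\in C_j}\big(\varphi^\circ(a)-\xi(v_j)\big)^2\le\frac12\sum_j\sum_{u\sim v_j}\big(\xi(u)-\xi(v_j)\big)^2.$$
Each vertex receives balls at rate at most $\Delta$, so the right side has conditional mean at most $(t-s)\Delta\lambda$. For $t-s\le1/(16\lambda)$, it follows that
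$$\|g_s\|\ge\sqrt\Delta\big(\sqrt{7/8}-\sqrt{1/8}-1/4\big)\ge0.3\sqrt\Delta.$$
Lemma 2 gives $\operatorname{Var}F\ge\frac\Delta{400}\min\{t,1/\lambda\}$. Summing over orthonormal eigenvectors proves the first claim.

On the cycle, take $\lambda=\lambda_2\le40/n^2$ and condition on $X_{t-n^2}$. The centered variable $\tilde F=F-\mathbb EF$ satisfies $\mathbb E\tilde F^2\ge cn^2$. Since $\|g_s\|\le2$, Lemma 2 also gives $\mathbb E\tilde F^4\le Cn^4$. By Hölder's inequality,
$$2\,\mathbb E|F|\ge\mathbb E|\tilde F|\ge(\mathbb E\tilde F^2)^{3/2}(\mathbb E\tilde F^4)^{-1/2}\ge cn.$$
The second claim follows because $|F|\le\sqrt n\operatorname{gap}(X_t)$.

### A.2 Upper bound

Join two arcs by a *bond* if they lie on the same edge or favor the same vertex. The bonds make $\Omega$ a cycle of length $2n$. Its Laplacian semi-norm is given by
$$\|h\|_\Omega^2=\sum_{\text{bonds }\{a,b\}}(h(a)-h(b))^2.$$
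For an integer $T$, call a block of $2nT$ consecutive balls *good* if every bond is contained in one of its sets $C_j$, and no arc belongs to more than $12T$ of them.

**Lemma 4.** *Let $B,N$ be positive integers and $T=N((2B+1)^2+1)$. In the stationary chain, a given block fails to be good with probability at most*
$$(2nT+1)\,\mu\big(\max_i|\eta_i|>B\big)+Cne^{-cN}.$$

The proof is at the end of this appendix.

**Curvature in the semi-norm.** Let $\Pi$ be the product of the projections in a good block. Apply them to a vector $h$ one at a time, and let $D(a)$ be the sum of the squared changes of the value at $a$. By orthogonality,
$$\sum_aD(a)=\|h\|^2-\|\Pi h\|^2.\tag{3}$$
The two values on a bond $\{a,b\}$ agree at some stage, and each changes at most $12T$ times. By Cauchy–Schwarz,
$$(h(a)-h(b))^2\le24T\,(D(a)+D(b)).\tag{4}$$
Summing (4) over bonds and using (3) gives
$$\|\Pi h\|^2\le\|h\|^2-\frac1{48T}\|h\|_\Omega^2.\tag{5}$$

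**Conversion to the Euclidean norm.** Suppose that $h$ sums to zero. Then
$$\|h\|_\Omega^2\ge cn^{-2}\|h\|^2,\qquad\|h\|^6\le4\|h\|_1^4\|h\|_\Omega^2.\tag{6}$$
The first inequality is the spectral gap of the cycle. For the second, note that $h_+$ and $h_-$ each vanish somewhere. Summing the increments of their squares gives $\|h\|_\infty^2\le2\|h\|\|h\|_\Omega$. Now use $\|h\|^2\le\|h\|_1\|h\|_\infty$.

Every $P_j$ preserves sums and contracts both $\|\cdot\|_1$ and $\|\cdot\|$. Suppose in addition that $\|h\|_1\le16$, and let $u_j$ be its squared norm after $j$ good blocks. By (5) and (6),
$$u_{j+1}\le u_j-cu_j^3/T,\qquad u_{j+1}\le\Big(1-\frac c{n^2T}\Big)u_j.$$
Using the first bound for half of the blocks and the second for the rest, we obtain
$$u_j\le\beta_j:=C\sqrt{\frac T{j+1}}\;e^{-cj/(n^2T)},\qquad\sum_{j\ge0}\beta_j\le CnT.\tag{7}$$

**Bounding the fluctuations.** Fix vertices $u,v$, and put $f(x)=x(u)-x(v)$ and $f_k(x)=\mathbb E_xf(Y_k)$. Run the stationary chain for $M$ steps and consider the Doob martingale of $f(Y_M)$.

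By Lemma 1(a),
$$f_k(x\oplus a)-f_k(x)=\mathbb E_x(P_1\cdots P_k\varphi)(a),\qquad\varphi=\mathbf 1_{C_u(Y_k)}-\mathbf 1_{C_v(Y_k)}.$$
Hence the martingale increments are bounded by $2$.

Consider the increment that is followed by $k$ further steps. Given the previous state $x$, it is the displayed function evaluated at a uniform arc, minus its average over arcs. Its conditional variance is therefore at most
$$s_k(x):=\frac1{2n}\mathbb E_x\|P_1\cdots P_k(\varphi-\bar\varphi\mathbf 1)\|^2.$$
The vector $\varphi-\bar\varphi\mathbf 1$ sums to zero and has $\ell_1$-norm at most $16$, so (7) applies. The state $x$ has law $\mu$. We distinguish two ranges of $k$.

*The range $k\le n^{20}$.* Take $B=\lceil(\log n)^C\rceil$ from Theorem 2, and $N=\Lambda$. Call the resulting block parameter $T_0$, so that $T_0\le(\log n)^C$. By Lemma 4, all complete blocks among the $k$ steps are good w.o.p. Thus
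$$s_k(x)\le\frac1{2n}\beta_{\lfloor k/(2nT_0)\rfloor}+\varepsilon_k(x),\qquad\varepsilon_k\ge0,\qquad\sum_{k\le n^{20}}\mu(\varepsilon_k)\le e^{-c\Lambda}.$$
By (7), the deterministic terms sum to at most $CnT_0^2$.

*The range $k>n^{20}$.* Take $N=\lceil\log^2k\rceil$ and $B=nN$, so that $T\le Cn^2N^3$. By Lemmas 3(c) and 4, all complete blocks are good except with probability $e^{-c\log^2k}$. The exponent in (7) has magnitude at least $ck/(n^7N^6)\ge\sqrt k$. Hence $\sum_{k>n^{20}}\mu(s_k)\le e^{-c\Lambda}$.

By Markov's inequality, the total conditional variance is at most $CnT_0^2$ w.o.p., uniformly in $M$. Freedman's inequality (13) gives
$$|f(Y_M)-f_M(Y_0)|\le\Lambda T_0\sqrt n\qquad\text{w.o.p.}$$
By rotation invariance, $f$ has mean zero on every cyclic class. The convergence theorem for periodic positive recurrent chains then gives $f_M\to0$ in $L^1(\mu)$.

Let $M\to\infty$ and take a union bound over $u,v$. This proves the tail bound under $\mu$, and Lemma 3(c) then gives the bound on the expectation.

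Finally, couple the process from empty bins to a stationary copy $X'$. By Lemma 3(a),
$$\operatorname{gap}(X_t)\le\operatorname{gap}(X'_t)+\operatorname{gap}(X'_0).$$
The same holds after any fixed number of balls. This proves Theorem 1(b). ∎

**Proof of Lemma 4.** A given arc can belong to $C_j$ only if the $j$-th ring is on one of three edges. The number of such rings in a block is binomial with mean $6T$, so it exceeds $12T$ with probability at most $e^{-cT}$.

In continuous time, the block covers $[0,T]$ except with probability $e^{-cnT}$. Put $R=2B+1$, and divide $[0,T]$ into $N$ periods of length $R^2+1$. It suffices to prove the following for each bond and each period: given the past, with probability at least $c$, either the bond is contained in some $C_j$ or some $|\eta_i|$ exceeds $B$.

Suppose first that both arcs lie on edge $i$. With probability at least $c$, this edge rings twice in one time unit while the adjacent edges do not ring. At one of the two rings $\eta_i\ne0$, and then both arcs belong to $C_j$.

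Suppose next that both arcs favor $v$. Define
$$S=(x(v)-x(v-1))_++(x(v)-x(v+1))_+,$$
$$\psi(k)=R^2-(R-k_+)_+^2.\tag{8}$$
The function $\psi$ is nondecreasing, and concave on $k\ge0$.

When $S\ge1$, it decreases by one at rate at least one. It can increase only through a ball at $v$. This happens at rate zero, or at rate one with increment one, or at rate $1/2$ with increment two. So for $1\le S<R$, the drift of $\psi(S)$ is at most
$$\psi(S+1)-2\psi(S)+\psi(S-1)=-2.$$
The expected time until $S=0$ or $S\ge R$ is thus at most $R^2/2$. With probability at least $1/2$, this time is at most $R^2$.

If $S\ge R$, some $|\eta_i|$ exceeds $B$. If $S=0$, both arcs belong to $C_v$. With probability at least $c$, the next ring on the four nearest edges then occurs within one time unit and is one of these two arcs. ∎

## Appendix B. Proof of Theorem 2

Extend loads and rings periodically to $\mathbb Z$. For a positive integer $K$, the *tilted process of slope $K$* starts from $y_0(v)=Kv$ and follows the greedy rule with the same rings. The function $y_t(v)-Kv$ is periodic, and its law is shift invariant. It evolves by a rule on the cycle that satisfies (1), so Lemmas 1 and 2 apply to it.

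Let $Q_i(t)$ count the rings of edge $i$ up to time $t$ that send the ball to $i+1$. A superscript indicates the process. Call a configuration $x$ *$(K,H)$-regular* if
$$x(v')-x(v)\le K(v'-v)+H\qquad\text{for all integers }v<v'.$$

We need one deterministic lemma and one probabilistic lemma.

**Lemma 5 (Comparison).** *Let $X_0$ be $(K,H)$-regular with $H\ge2$, and let $y$ be a tilted process of slope at least $K+1$. For every $t$, the following hold.*

(a) *For every $i$, $\;Q_i^X(t)\ge Q_i^y(t)-H^2$.*

(b) *If $Q_i^X(t)>Q_i^y(t)+H^2$ for every $i$, then*
$$X_t(v')-X_t(v)\le y_t(v')-y_t(v)+1\qquad\text{for all }v<v'.$$

**Lemma 6 (Tilted process).** *Let $y$ have slope $K$. Suppose that $\tau\le n^3/2$ and $\max\{K,\Lambda\}\le\tau^{1/1000}$.*

(a) *For each fixed $t\in[\tau,2\tau]$, w.o.p. $\;t/(125K)\le Q_i^y(t)\le t/K$ for every $i$.*

(b) *For some deterministic $t\in[\tau,2\tau]$, the configuration $y_t$ is $(K,C\Lambda\tau^{11/24})$-regular w.o.p.*

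We first deduce the theorem from these lemmas.

**One round.** Suppose that $\max\{K,\Lambda\}^{1000}\le H\le n\Lambda$, and that a configuration drawn from $\mu$ is $(K,H)$-regular w.o.p. We claim that it is $(500K,H^{0.95})$-regular w.o.p.

Put $\tau=H^{2.05}$. Run a stationary process $X$ together with tilted processes $y^\circ$ and $y$ of slopes $2K$ and $500K$. Both satisfy the hypotheses of Lemma 6. Let $t$ be the time that Lemma 6(b) provides for $y$.

Lemma 5(a) for $y^\circ$ and Lemma 6(a) show that, w.o.p., for every $i$,
$$Q_i^X(t)-Q_i^y(t)\ \ge\ \frac t{250K}-H^2-\frac t{500K}\ >\ H^2.$$
By Lemmas 5(b) and 6(b), $X_t$ is $(500K,C\Lambda\tau^{11/24}+1)$-regular w.o.p. Since $0.001+2.05\cdot\frac{11}{24}<0.95$ and $X_t$ has law $\mu$, the claim follows.

**Iteration.** By Lemma 3(c), we may start from $(K_0,H_0)=(1,n\Lambda)$. Put $K_j=500^j$ and $H_j=H_0^{0.95^j}$.

For some $J\le C\log\log n$ we have $H_J\le e$, and then $K_J\le(\log n)^C$. A round can be applied as long as $H_j\ge(K_J\Lambda)^{1000}$. At the first index where this fails, we obtain
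$$\max_i\eta_i\le K_J+(K_J\Lambda)^{1000}\le(\log n)^C\qquad\text{w.o.p.}$$
Reflection invariance gives the same bound for $-\eta_i$. ∎

### B.1 Proof of Lemma 5

Put $z_t=y_t-X_t$ and $W_i=Q_i^X-Q_i^y$. The hypotheses give
$$z_0(v')-z_0(v)\ge(v'-v)-H\qquad(v\le v').\tag{9}$$
Counting balls gives $z_t(v)=z_0(v)+W_v(t)-W_{v-1}(t)$.

Fix an integer $j$. Choose $V_0:\mathbb Z\to\mathbb Z$ with $V_0(v)-V_0(v-1)=z_0(v)-j$, and interpolate it linearly on $\mathbb R$. Put $V_t(i)=V_0(i)+W_i(t)$, so that $V_t(v)-V_t(v-1)=z_t(v)-j$. We claim that
$$V_t=V_0\circ\sigma_t\qquad\text{for some nondecreasing }\sigma_t:\mathbb Z\to\mathbb R.\tag{10}$$

We argue by induction over rings. The value $V(i)$ rises by one only when $X$ sends a ball to $i+1$ and $y$ sends it to $i$. Both use the same arc, so this forces $\eta_i^y>\eta_i^X$. Equivalently,
$$V(i+1)+V(i-1)\ge2V(i)+1.$$
By integrality, one neighbor has value at least $V(i)+1$. Likewise, $V(i)$ falls by one only when some neighbor has value at most $V(i)-1$.

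In both cases the new value lies between the old value and the value at a neighbor. By the intermediate value theorem, we can realize it by moving $\sigma(i)$ within $[\sigma(i-1),\sigma(i+1)]$. The periodic copies of $i$ are not adjacent, so they can be treated one at a time. This proves (10).

*Part (a).* Take $j=z_0(i)$. By (9), the negative slopes of $V_0$ to the right of $i$ have total magnitude at most $\sum_{k\ge0}(H-k)_+\le H^2$. The same holds for its positive slopes to the left of $i$. Hence $V_0\ge V_0(i)-H^2$ everywhere, and (10) gives $W_i(t)\ge-H^2$.

*Part (b).* Suppose that the conclusion fails, so that $z_t(v)\ge z_t(v')+2$ for some $v<v'$. Take $j=z_t(v)-1$, and let $i$ maximize $V_t$ on $\{v,\dots,v'-1\}$. Then $V_t(i)$ strictly exceeds both $V_t(v-1)$ and $V_t(v')$.

Put $p=\sigma_t(i)$. By (10), $V_0$ has positive slope somewhere to the left of $p$. By (9), all later negative slopes have total magnitude at most $H^2$. So $V_0\ge V_0(p)-H^2$ on $[p,\infty)$.

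Similarly, $V_0$ has negative slope somewhere to the right of $p$, which gives the same bound on $(-\infty,p]$. Therefore $W_i(t)=V_0(p)-V_0(i)\le H^2$, contrary to the hypothesis. ∎

### B.2 Proof of Lemma 6

Throughout this proof, $\eta$ and $Q$ refer to $y$. By shift invariance, $\mathbb Ey_s(v)=Kv+s$ and $\mathbb EQ_i(t)=\int_0^tq(s)\,ds$, where
$$q(s)=\mathbb P[\eta_0(s)<0]+\tfrac12\mathbb P[\eta_0(s)=0].$$

**Upper bound on the mean.** Put $\tilde y_s(v)=y_s(v)-Kv-s$. Formula (2), shift invariance and $\mathbb E\eta_0=K$ give
$$\frac d{ds}\mathbb E\tilde y_s(0)^2=1-\mathbb E[(\eta_0-K)\operatorname{sgn}\eta_0]=1-2\,\mathbb E(\eta_0)_--2Kq.$$
Since $\tilde y_0=0$, integration yields
$$\int_0^tq\le\frac t{2K},\qquad\int_0^t\mathbb E(\eta_0)_+\le\Big(K+\frac12\Big)t.\tag{11}$$

**Lower bound on the mean.** Let $I$ be either $[\tau,2\tau]$ or $[0,t]$ with $t\ge\tau$. By (11), $\int_I\mathbb E(\eta_0)_+\le3K|I|$.

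Use the function $\psi$ from (8) with $R=6K$. When $\eta_0\ge1$, it rises at rate at most one and falls at rate at least one. So the drift of $\psi(\eta_0)$ is at most $-2$ when $1\le\eta_0<R$, at most $4R$ when $\eta_0=0$, and at most zero otherwise. Since $0\le\psi\le R^2$,
$$2\int_I\mathbb P[1\le\eta_0<R]\le R^2+8R\int_Iq.$$
Also $\mathbb P[\eta_0\le0]\le2q$, and $\int_I\mathbb P[\eta_0\ge R]\le|I|/2$ by Markov's inequality. Adding the three ranges gives
$$|I|/2\le18K^2+26K\int_Iq.$$
Because $|I|\ge72K^2$, we conclude that
$$\int_Iq\ge\frac{|I|}{104K}.\tag{12}$$

**Fluctuations.** Let $F=Q_i(t_2)-Q_i(t_1)$ and $T=t_2-t_1$. We show that, for every integer $1\le\ell\le n$,
$$\|g_s\|^2\le C(\ell+T/\ell).$$

Insert a ring of $a$ at time $s<t_2$, and put $s'=\max\{s,t_1\}$. Index the pending arc by time. The two copies treat a later ring differently exactly when the extra ball crosses the ringing edge. So $F$ changes by the net number of rightward crossings of edge $i$ during $(s',t_2]$. The inserted ring itself contributes at most one more, and only if $a$ lies on edge $i$.

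Lift to $\mathbb Z$ the position $p$ of the extra ball and the index $k$ of the edge carrying the pending arc, so that $p\in\{k,k+1\}$. The net number of crossings is the change in $\lfloor(p-i-1)/n\rfloor$.

Define $\theta:\mathbb Z\to\mathbb R$ by $\theta(i)=-1$ and
$$\theta(k)-\theta(k-1)=\ell^{-1}\,\mathbf 1\{k\in\{i+1,\dots,i+\ell\}+n\mathbb Z\}.$$
Let $U$ be the set of $2\ell$ arcs on the edges $i,\dots,i+\ell-1$. The difference $\lfloor(p-i-1)/n\rfloor-\theta(k)$ has magnitude at most one, and it vanishes unless the pending arc is in $U$. Hence the change in $F$ differs from the change in $\theta(k)$ over $(s',t_2]$ by at most
$$\mathbf 1_U(a)+\mathbf 1_U(A_{s'})+\mathbf 1_U(A_{t_2}).$$

Condition on the load path. By Lemma 1(a), the mean of each of these three terms has norm at most $\sqrt{2\ell}$ as a function of $a$.

The mean change in $\theta(k)$ is $\sum_jP_1\cdots P_{j-1}b_j$, where the rings are numbered from time $s$. Here $b_j(a')$ is the mean change at ring $j$ when the pending arc is $a'$, and $b_j=0$ for rings outside $(s',t_2]$. The vector $b_j$ is supported on $C_j$, sums to zero, and has entries of magnitude at most $1/\ell$. It vanishes unless $v_j\in\{i+1,\dots,i+\ell\}$.

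These $\ell$ vertices receive balls at total rate at most $2\ell$. So $\sum_j\|b_j\|^2$ has mean at most $8T/\ell$, given the rings before $s$. Lemma 1(b) and Jensen's inequality give the claimed bound on $\|g_s\|^2$.

**Part (a).** Take $\ell=\lceil\tau^{1/3}\rceil$. By Lemma 2, w.o.p. every $Q_i(t)$ is within $C\Lambda\tau^{5/6}=o(\tau/K)$ of its mean. Now apply (11) and (12).

**Part (b).** Divide $[\tau,2\tau]$ into $\lceil\tau^{1/4}\rceil$ equal windows, of length $T\in[\tau^{3/4}/2,\tau^{3/4}]$. By (12), one of them, say $[t-T,t]$, satisfies $\int q\ge T/(104K)$.

With the same $\ell$, Lemma 2 bounds the deviation of each increment of $Q_i$ over this window by $C\Lambda\tau^{17/24}=o(T/K)$ w.o.p. So w.o.p. every $Q_i$ increases during the window. In particular, every $\eta_i$ is nonpositive at some time in it.

While $\eta_i\ge1$, its drift is nonpositive. Its martingale part has unit jumps and predictable quadratic variation at most $4T$ over the window. By (13), this martingale oscillates by at most $C\Lambda\sqrt T$ w.o.p. Considering the last time at which $\eta_i$ was nonpositive, we obtain
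$$\max_i\eta_i(t)\le\Gamma:=C\Lambda\tau^{3/8}\qquad\text{w.o.p.}$$

Let $w=\lceil\tau^{1/12}\rceil$. For the total load of $w$ consecutive vertices, Lemma 1(a) gives $\|g_s\|^2\le4w$. By Lemma 2, w.o.p. the average of $y_t$ over every such block is within $C\Lambda\sqrt{\tau/w}$ of its mean.

Now fix $v<v'$. The load $y_t(v')$ exceeds the average over $\{v'-w+1,\dots,v'\}$ by at most $w\Gamma$. The load $y_t(v)$ falls below the average over $\{v,\dots,v+w-1\}$ by at most $w\Gamma$. The means of these two averages differ by $K(v'-v-w+1)$. Therefore
$$y_t(v')-y_t(v)\le K(v'-v)+2w\Gamma+C\Lambda\sqrt{\tau/w}\le K(v'-v)+C\Lambda\tau^{11/24}.\qquad∎$$

## Appendix C. Tail bounds and basic properties of the process

We use Freedman's inequality, in discrete time (Freedman, 1975) and in continuous time (Dzhaparidze and van Zanten, 2001). Let $M$ be a martingale with $M_0=0$, jumps of magnitude at most $b$, and predictable quadratic variation $\langle M\rangle$. Then
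$$\mathbb P\Big[\sup_{s\le t}|M_s|\ge u,\ \langle M\rangle_t\le\sigma^2\Big]\le2\exp\Big(-\frac{u^2}{2\sigma^2+bu}\Big).\tag{13}$$

**Proof of Lemma 1.** Suppose that the two states are $x$ and $x\oplus A=x+e_v$, and that the arc $a'$ rings.

- If $a'[x]=w\ne v$, then (1) gives $a'[x+e_v]=w$ and $A[x+e_w]=v$. The pending arc remains $A$.
- If $a'[x]=v$, the new states are $x+e_v$ and $(x+e_v)\oplus a'$. The pending arc becomes $a'$.

Given the load path, the ringing arcs are independent and uniform on the sets $C_j$. This proves (a), using only (1).

For (b), put $R_j=b_j+P_jR_{j+1}$, starting from zero after the last index. The two summands are orthogonal, so $\|R_j\|^2\le\|b_j\|^2+\|R_{j+1}\|^2$. The vector in the statement is $R_1$. ∎

**Proof of Lemma 2.** By the martingale representation for Poisson processes (Last and Penrose, 2011), $F-\mathbb EF$ is the integral of $g_s(a)$ against the compensated ring process. Its predictable quadratic variation is $\frac12\int_0^t\|g_s\|^2ds$, and its jumps are values of $g$. Both claims follow, the second by (13). ∎

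**Proof of Lemma 3.** By Lemma 1(a), a single extra ball remains a single extra ball. So the dynamics preserves the coordinatewise order. It also commutes with adding constants, which proves (a).

Put $\alpha=1/(6n)$, $\zeta_v=\alpha(x(v)-\bar x)$ and $\Phi=\sum_v\cosh\zeta_v$. Let $\mathcal A$ be the generator. Taylor's formula and (2) give
$$\begin{aligned}\mathcal A\Phi&\le\alpha\sum_v(r_v-1)\sinh\zeta_v+3\alpha^2\Phi\\&=-\frac\alpha2\sum_v|\sinh\zeta_{v+1}-\sinh\zeta_v|+3\alpha^2\Phi.\end{aligned}$$
Since $\zeta$ sums to zero, the last sum is at least $2\max_v|\sinh\zeta_v|\ge2(\Phi/n-1)$. Hence
$$\mathcal A\Phi\le\alpha-\frac{\alpha\Phi}{2n}.$$

Modulo constants, the sublevel sets of $\Phi$ are finite. The flat state can be reached from every state by repeatedly adding a ball at a vertex of minimum load. Foster's criterion therefore gives a unique stationary law, and it satisfies $\mu(\Phi)\le2n$. Markov's inequality gives (c).

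Uniqueness gives the symmetries of $\mu$. The total ring rate is constant, so $X$ and $Y$ have the same stationary law. Finally, each step raises the total load by one, and the flat state can return to itself in $n$ steps. The period is therefore $n$, with the cyclic classes stated in (b). ∎

## References

D. Alistarh, G. Nadiradze and A. Sabour. Dynamic averaging load balancing on cycles. *Algorithmica*, 84, 2022.

B. Andrews and J. Clutterbuck. Lipschitz bounds for solutions of quasilinear parabolic equations in one space variable. *J. Differential Equations*, 246, 2009.

S. Angenent. The zero set of a solution of a parabolic equation. *J. Reine Angew. Math.*, 390, 1988.

M. Avellaneda and F.-H. Lin. Compactness methods in the theory of homogenization. *Comm. Pure Appl. Math.*, 40, 1987.

Y. Azar, A. Broder, A. Karlin and E. Upfal. Balanced allocations. *SIAM J. Comput.*, 29, 1999.

N. Bansal and O. Feldheim. The power of two choices in graphical allocation. *STOC*, 2022.

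P. Berenbrink, A. Czumaj, A. Steger and B. Vöcking. Balanced allocations: the heavily loaded case. *SIAM J. Comput.*, 35, 2006.

K. Dzhaparidze and J. H. van Zanten. On Bernstein-type inequalities for martingales. *Stochastic Process. Appl.*, 93, 2001.

D. Freedman. On tail probabilities for martingales. *Ann. Probab.*, 3, 1975.

K. Kenthapadi and R. Panigrahy. Balanced allocation on graphs. *SODA*, 2006.

G. Last and M. Penrose. Martingale representation for Poisson processes with applications to minimal variance hedging. *Stochastic Process. Appl.*, 121, 2011.

J.-C. Mourrat and F. Otto. Anchored Nash inequalities and heat kernel bounds for static and dynamic degenerate environments. *J. Funct. Anal.*, 270, 2016.

J. Nash. Continuity of solutions of parabolic and elliptic equations. *Amer. J. Math.*, 80, 1958.

O. Okechukwu. Preprint on lower bounds for monotone graphical allocation rules, 2026. Cited from memory.

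Y. Peres, K. Talwar and U. Wieder. Graphical balanced allocations and the $(1+\beta)$-choice process. *Random Structures Algorithms*, 47, 2015.

N. B. Shah, S. Balakrishnan, J. Bradley, A. Parekh, K. Ramchandran and M. J. Wainwright. Estimation from pairwise comparisons: sharp minimax bounds with topology dependence. arXiv:1505.01462, 2015.
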